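\documentclass[final]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\mres}{\mathbin{\vrule height 1.6ex depth 0pt width
0.13ex\vrule height 0.13ex depth 0pt width 1.3ex}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}

\begin{document}

\title{A short proof of the asymptotic equipartition theorem for stratified measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stratified measure is a finite mixture of rectifiable measures of different dimensions. Vigneaux proved that, when the entropy is finite, the powers of such a measure concentrate on strata of nearly equal dimension, and that a conditional entropy governs the volume of the typical set in many of these strata. We give a short proof from the weak law of large numbers and the area formula. The idea is to apply the law of large numbers inside a fixed stratum. For long enough sequences this bounds the volume from below in every strongly typical stratum, which strengthens the theorem and answers a question left open there. The interval of dimensions in the original statement lacks a constant factor. We prove the corrected statement, and recover the original interval by tightening the typicality threshold by a constant factor.
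\end{abstract}

\begin{IEEEkeywords}
asymptotic equipartition property, stratified measures, conditional typicality, Hausdorff measure, area formula
\end{IEEEkeywords}

\section{Introduction}

Consider a probability measure $\rho=\sum_{i=1}^k q_i\rho_i$ on $\Rr^d$ with positive weights $q_i$. Suppose that each probability measure $\rho_i$ has a density with respect to $\mu_i$, the $m_i$-dimensional Hausdorff measure on a countably $m_i$-rectifiable Borel set $E_i$. The sets $E_i$ are disjoint and $m_1<\dots<m_k$. Vigneaux \cite{V} calls such a measure \emph{stratified}; the basic example is a discrete-continuous mixture. We assume throughout that the entropy of $\rho$ with respect to $\mu=\sum_i\mu_i$ is finite. It then splits into two terms,
\begin{equation}\label{eq:terms}
H(Y)=-\sum_{i}q_i\ln q_i,\qquad H(X|Y)=\sum_{i}q_iH_{\mu_i}(\rho_i).
\end{equation}

A sample of size $n$ lies in one of the \emph{strata} $E_{y_1}\times\dots\times E_{y_n}$. The main result of \cite{V}, its Theorem~1, says that for large $n$ the sample is very likely to be a weakly typical point of a stratum whose label $\V y=(y_1,\dots,y_n)$ is strongly typical. These strata have dimension close to $n\sum_iq_im_i$. In each of them, the Hausdorff measure of the weakly typical points is at most about $\e^{nH(X|Y)}$. Finally, the number of strata that nearly attain this bound has exponential rate $H(Y)$, in the sense of an iterated upper limit.

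The last assertion is the delicate one. In \cite{V} it is obtained by estimating the volume of the whole typical set, splitting the strata into large and small ones, and arguing by contradiction. This gives no lower bound for any particular stratum. Such a bound is posed as an open problem in \cite[Sec.~VI]{V}, and \cite[Sec.~III-E]{V} suggests approaching it by comparing neighboring types.

Our proof fixes the stratum first. Given $\V y$, the coordinates of the sample form $k$ i.i.d.\ samples, of sizes close to $nq_1,\dots,nq_k$. By the law of large numbers, the weakly typical points have conditional probability close to one. The conditional density at these points is about $\e^{-nH(X|Y)}$, so their volume is about $\e^{nH(X|Y)}$. This holds for \emph{every} strongly typical label once $n$ is large. The counting assertion thus reduces to counting the strongly typical labels, and concentration follows by averaging over $\V y$.

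It remains to identify the product measure on a stratum with a Hausdorff measure. In \cite{V} this uses a decomposition into bi-Lipschitz pieces, the Lusin--Souslin theorem and Federer's product theorem. We obtain it directly from the area formula: by keeping track of multiplicities, we avoid the need for injective parametrizations.

The ingredients are classical. Lemma~\ref{lem:cond} is a conditional typicality lemma, and grouping coordinates by label is the usual way to prove one. See \cite[Ch.~2]{CK} for finite alphabets and Jeon \cite[Thm.~III.8]{Jeon} for abstract alphabets. Passing from density bounds to volume bounds is the standard argument of \cite[Ch.~8]{CT}, and our upper bound is obtained as in \cite[Prop.~3]{V}. Xu, Wang and Zhang \cite[Lem.~2]{XWZ} prove a related conditional estimate for mixed states. They use Markov's inequality, so their lower bound holds on a set of conditioning sequences of high probability. The product formula of Lemma~\ref{lem:product} is known \cite[3.2.23]{Fed}, \cite[Lem.~27]{KPRH}, and its link with the area formula is noted in \cite[Lem.~6]{V}. Our contribution is the shorter route to the theorem and the resulting bound for every typical stratum. The proof in \cite{V} is the only earlier one we know; the survey \cite{V2} restates the theorem without proof.

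\subsection*{Organization of the paper}

Section~\ref{sec:prelim} states the two results we rely on. Section~\ref{sec:piecewise} contains the probabilistic argument, which needs no geometry. Section~\ref{sec:stratified} proves the product formula and the theorem. Section~\ref{sec:final} compares our statement with the original one and explains the missing constant.

\subsection*{Notation}

We write $\nu\mres S$ for the restriction of a measure $\nu$ to $S$, and $d_{TV}(\nu,\nu')=\sup_S|\nu(S)-\nu'(S)|$. The Hausdorff measure $\Hh^s$ is normalized to agree with Lebesgue measure $\lambda^s$ on $\Rr^s$. The space $\Rr^0$ is a point of mass one. Result numbers in \cite{V} refer to the arXiv version of December 2022.

\section{Preliminaries}\label{sec:prelim}

\subsection{Rectifiable sets and measures}

For integers $0\le s\le r$, an \emph{$s$-patch} in $\Rr^r$ is a set $\varphi([0,1]^s)$ with $\varphi:\Rr^s\to\Rr^r$ Lipschitz. Patches are compact. A set is \emph{countably $s$-rectifiable} if countably many $s$-patches cover it. This agrees with \cite[3.2.14]{Fed}, because a Lipschitz map on a bounded subset of $\Rr^s$ can be extended to $\Rr^s$ and rescaled.

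A finite Borel measure is \emph{$s$-rectifiable} if it is absolutely continuous with respect to $\Hh^s$ and vanishes outside a countably $s$-rectifiable Borel set. It is \emph{stratified} if it is a finite sum of nonzero rectifiable measures of distinct dimensions.

\subsection{Two classical theorems}

The \emph{weak law of large numbers} states that the average of $N$ i.i.d.\ integrable random variables converges in probability to their mean as $N\to\infty$.

The \emph{area formula} \cite[3.2.3]{Fed}, \cite[Thm.~2.71]{AFP} concerns a Lipschitz map $\varphi:\Rr^s\to\Rr^r$ with $s\le r$. Its Jacobian $J_\varphi=\sqrt{\det(D\varphi^{T}D\varphi)}$ is defined almost everywhere and is bounded. Let $\theta_\varphi(x)$ be the number, possibly infinite, of points of $[0,1]^s$ that $\varphi$ maps to $x$. Then, for every Borel set $S\subset\Rr^r$,
\begin{equation}\label{eq:area}
\int_S\theta_\varphi\dd\Hh^s=\int_{[0,1]^s\cap\varphi^{-1}(S)}J_\varphi\dd\lambda^s<\infty.
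\end{equation}
For $s=0$ this holds trivially with $J_\varphi=1$.

The function $\theta_\varphi$ is Borel: the set $\{\theta_\varphi\ge j\}$ is a continuous image of the $\sigma$-compact set of $j$-tuples of distinct points of the cube with a common image. Since $\theta_\varphi\ge1$ on the patch, \eqref{eq:area} also shows that an $s$-patch has finite $\Hh^s$-measure.

\section{Piecewise continuous measures}\label{sec:piecewise}

\subsection{Setting and chain rule}

Let $\mu$ be a $\sigma$-finite measure on a space $E$ with a measurable partition $E_1,\dots,E_k$. Let $\rho\ll\mu$ be a probability measure with $q_i=\rho(E_i)>0$ for all $i$. Put $\mu_i=\mu\mres E_i$ and $\rho_i=q_i^{-1}\rho\mres E_i$. Fix a density $f$ of $\rho$, and assume that $\ln f$ is $\rho$-integrable, so that the entropy
\[
H(X)=H_\mu(\rho)=-\int\ln f\dd\rho
\]
is finite. Since $f/q_i$ is a density of $\rho_i$ with respect to $\mu_i$, the mean of $-\ln f$ under $\rho_i$ is $a_i=H_{\mu_i}(\rho_i)-\ln q_i$. With the notation \eqref{eq:terms},
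\begin{equation}\label{eq:chain}
H(X)=\sum_iq_ia_i=H(Y)+H(X|Y).
\end{equation}

For $\V y\in\{1,\dots,k\}^n$, let $N_i(\V y)$ be the number of indices $t$ with $y_t=i$, and set
\[
\Sigma_{\V y}=\prod_{t=1}^nE_{y_t},\qquad q_{\V y}=\prod_{t=1}^nq_{y_t},\qquad \rho_{\V y}=\bigotimes_{t=1}^n\rho_{y_t}.
\]
The strata $\Sigma_{\V y}$ partition $E^n$, and $\rho^{\otimes n}\mres\Sigma_{\V y}=q_{\V y}\rho_{\V y}$. We write $Q^n$ for the law on labels with masses $q_{\V y}$.

\subsection{Strong typicality}

Fix $0<\xi<1/2$ and $0<c\le1$. Put
\[
\eta_n=n^{-1/2+\xi},\qquad \delta'_n=-k\eta_n\ln\eta_n,
\]
both of which tend to zero. The \emph{strongly typical} labels are the elements of
\[
A_n=\{\V y:|N_i(\V y)/n-q_i|<c\eta_n\text{ for all }i\}.
\]
For $c=1$ this is the set used in \cite{V}.

\begin{lemma}\label{lem:labels}
As $n\to\infty$, $Q^n(A_n)\to1$ and $\frac1n\ln|A_n|\to H(Y)$. If $\eta_n\le\min_iq_i$, then every $\V y\in A_n$ satisfies
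\begin{equation}\label{eq:qy}
\e^{-n(H(Y)+\delta_n')}\le q_{\V y}\le\e^{-n(H(Y)-\delta_n')}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Under $Q^n$, the count $N_i$ has mean $nq_i$ and variance at most $nq_i$. Chebyshev's inequality gives $1-Q^n(A_n)\le c^{-2}n^{-2\xi}$. For $\V y\in A_n$ and $\eta_n\le\min_iq_i$,
\[
\Bigl|\frac1n\ln q_{\V y}+H(Y)\Bigr|=\Bigl|\sum_i\Bigl(\frac{N_i(\V y)}n-q_i\Bigr)\ln q_i\Bigr|\le\delta'_n,
\]
which is \eqref{eq:qy}. Summing \eqref{eq:qy} over $A_n$ gives the limit of $\frac1n\ln|A_n|$.
\end{IEEEproof}

\subsection{The typical part of a stratum}

For $\delta>0$, the \emph{weakly typical} set is
\[
W^{(n)}_\delta=\Bigl\{\V x\in E^n:\Bigl|-\frac1n\sum_{t=1}^n\ln f(x_t)-H(X)\Bigr|\le\delta\Bigr\}.
\]
For $\V y\in A_n$, the set $T_\delta(\V y)=W^{(n)}_\delta\cap\Sigma_{\V y}$ is the \emph{doubly typical stratum} of \cite{V}.

\begin{lemma}\label{lem:cond}
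For every $\delta>0$, $\min_{\V y\in A_n}\rho_{\V y}(W^{(n)}_\delta)\to1$.
\end{lemma}
\begin{IEEEproof}
For each large $n$, choose $\V y\in A_n$ attaining the minimum, and let $(X_1,\dots,X_n)$ have law $\rho_{\V y}$. Along this sequence of labels, $N_i/n\to q_i>0$, so $N_i\to\infty$. Group the coordinates by label:
\[
-\frac1n\sum_{t=1}^n\ln f(X_t)=\sum_{i=1}^k\frac{N_i}{n}\Bigl(\frac1{N_i}\sum_{t:\,y_t=i}-\ln f(X_t)\Bigr).
\]
The $i$th bracket is an average of $N_i$ i.i.d.\ integrable variables with mean $a_i$, whose common law does not depend on $n$. It therefore tends to $a_i$ in probability. By \eqref{eq:chain}, the whole sum tends to $H(X)$ in probability.
\end{IEEEproof}

\begin{proposition}\label{prop:volume}
Let $\delta,\gamma>0$. For all large $n$ and all $\V y\in A_n$,
\[
H(X|Y)-\gamma\le\frac1n\ln\mu^{\otimes n}(T_\delta(\V y))\le H(X|Y)+\delta+\delta_n'.
\]
\end{proposition}
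\begin{IEEEproof}
On $\Sigma_{\V y}$, the density of $\rho_{\V y}$ with respect to $\mu^{\otimes n}$ is $f(x_1)\cdots f(x_n)/q_{\V y}$. By \eqref{eq:chain} and \eqref{eq:qy}, on $T_\delta(\V y)$ it lies between the two numbers $\e^{-n(H(X|Y)\pm(\delta+\delta'_n))}$. Its integral over $T_\delta(\V y)$ is $\rho_{\V y}(W_\delta^{(n)})$, which lies in $[1/2,1]$ by Lemma~\ref{lem:cond}. Hence, for all large $n$ and all $\V y\in A_n$,
\[
\tfrac12\e^{n(H(X|Y)-\delta-\delta'_n)}\le\mu^{\otimes n}(T_\delta(\V y))\le\e^{n(H(X|Y)+\delta+\delta'_n)}.
\]
This proves the upper bound. For the lower bound, use the left inequality with $\beta=\min(\delta,\gamma/2)$ in place of $\delta$, and note that $T_\beta(\V y)\subset T_\delta(\V y)$.
\end{IEEEproof}

\section{Stratified measures}\label{sec:stratified}

\subsection{Standard form}

A stratified probability measure on $\Rr^d$ is in \emph{standard form} when it is written as $\rho=\sum_{i=1}^kq_i\rho_i$, where:
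\begin{itemize}
\item $q_i>0$, and $0\le m_1<\dots<m_k\le d$ are integers;
\item $E_1,\dots,E_k$ are disjoint Borel sets, and $E_i$ is countably $m_i$-rectifiable;
\item $\rho_i$ is a probability measure and $\rho_i\ll\mu_i=\Hh^{m_i}\mres E_i$.
\end{itemize}
Such a form always exists. Indeed, $\rho_i$ is carried by a countable union $F_i$ of $m_i$-patches, and $\Hh^{m_i}(F_j)=0$ for $j<i$, so one can take $E_i=F_i\setminus\bigcup_{j<i}F_j$. Every standard form in the sense of \cite{V} is of this kind.

The measure $\mu=\sum_i\mu_i$ is $\sigma$-finite. Thus Section~\ref{sec:piecewise} applies, with $E=\bigcup_iE_i$, whenever $H_\mu(\rho)$ is finite.

\subsection{Products of rectifiable sets}

\begin{lemma}\label{lem:product}
For $t=1,\dots,n$, let $F_t\subset\Rr^d$ be a countably $s_t$-rectifiable Borel set, and put $s=\sum_ts_t$. Then $F=\prod_tF_t$ is countably $s$-rectifiable, and
\begin{equation}\label{eq:product}
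\Hh^s\mres F=\bigotimes_{t=1}^n(\Hh^{s_t}\mres F_t)
\end{equation}
as Borel measures.
\end{lemma}
\begin{IEEEproof}
Suppose first that each $F_t$ is a patch $\varphi_t([0,1]^{s_t})$. Then $F$ is the patch of $\Phi=\varphi_1\times\dots\times\varphi_n$. The fibers of $\Phi$ are products and its differential is block diagonal. Therefore
\[
\theta_\Phi(\V x)=\prod_t\theta_{\varphi_t}(x_t),\qquad J_\Phi(\V u)=\prod_tJ_{\varphi_t}(u_t)\ \text{ a.e.},
\]
with $0\cdot\infty=0$. Let $\nu$ be the right side of \eqref{eq:product}. For a product $S=\prod_tS_t$ of Borel sets, \eqref{eq:area} and Tonelli's theorem give
\[
\int_S\theta_\Phi\dd\Hh^s=\prod_t\int_{S_t}\theta_{\varphi_t}\dd\Hh^{s_t}=\int_S\theta_\Phi\dd\nu.
\]
So $\theta_\Phi\,(\Hh^s\mres F)$ and $\theta_\Phi\,\nu$ are finite measures that agree on products, and hence are equal. Their finiteness also shows that $\theta_\Phi<\infty$ almost everywhere for both $\Hh^s\mres F$ and $\nu$. Since $\theta_\Phi\ge1$ on $F$, we may divide by $\theta_\Phi$ to obtain \eqref{eq:product}.

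In general, $F$ is covered by countably many products $P$ of patches, each of which is an $s$-patch. Restricting the identity for $P$ to $F$ shows that the two sides of \eqref{eq:product} agree on the Borel subsets of $F\cap P$. Both sides vanish outside $F$, so they agree everywhere.
\end{IEEEproof}

\subsection{Typical dimensions and asymptotic equipartition}

Define
\[
m(\V y)=\sum_tm_{y_t},\qquad D=\sum_iq_im_i,\qquad M=\sum_im_i.
\]

\begin{theorem}\label{thm:main}
Let $\rho$ be a stratified probability measure in standard form with $H_\mu(\rho)$ finite. Fix $\delta>0$, $0<\xi<1/2$ and $0<c\le1$, and let
\[
\rho^{(n)}=\sum_{\V y\in A_n}\rho^{\otimes n}\mres T_\delta(\V y).
\]
\begin{enumerate}
\item As $n\to\infty$, $d_{TV}(\rho^{\otimes n},\rho^{(n)})\to0$.
\item For all large $n$, the measure $\rho^{(n)}$ is stratified. It is a sum of $m$-rectifiable measures with
\[
|m-nD|\le cMn^{1/2+\xi}.
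\]
\item For every $\gamma>0$, all large $n$ and all $\V y\in A_n$,
\[
-\gamma\le\frac1n\ln\Hh^{m(\V y)}(T_\delta(\V y))-H(X|Y)\le\delta+\delta'_n.
\]
\item For $\epsilon>0$, let $B^{(n)}_\epsilon$ be the set of $\V y\in A_n$ with
\[
\frac1n\ln\Hh^{m(\V y)}(T_\delta(\V y))>H(X|Y)-\epsilon+\delta+\delta'_n.
\]
If $\delta<\epsilon$, then $B^{(n)}_\epsilon=A_n$ for all large $n$, and $\frac1n\ln|B^{(n)}_\epsilon|\to H(Y)$. In particular, for every $\epsilon>0$,
\[
\lim_{\delta\to0}\lim_{n\to\infty}\frac1n\ln|B^{(n)}_\epsilon|=H(Y).
\]
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
By Lemma~\ref{lem:product}, the stratum $\Sigma_{\V y}$ is countably $m(\V y)$-rectifiable and
\begin{equation}\label{eq:stratum}
\mu^{\otimes n}\mres\Sigma_{\V y}=\Hh^{m(\V y)}\mres\Sigma_{\V y}.
\end{equation}

1) The measure $\rho^{(n)}$ is a restriction of $\rho^{\otimes n}$. Its mass is
\[
\sum_{\V y\in A_n}q_{\V y}\rho_{\V y}(W^{(n)}_\delta)\ge Q^n(A_n)\min_{\V y\in A_n}\rho_{\V y}(W^{(n)}_\delta),
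\]
which tends to one by Lemmas~\ref{lem:labels} and~\ref{lem:cond}.

2) By \eqref{eq:stratum}, the term of $\rho^{(n)}$ indexed by $\V y$ is $m(\V y)$-rectifiable. For large $n$ it is nonzero by Lemma~\ref{lem:cond}. Collecting terms of equal dimension shows that $\rho^{(n)}$ is stratified. For $\V y\in A_n$,
\[
|m(\V y)-nD|=\Bigl|\sum_im_i(N_i(\V y)-nq_i)\Bigr|\le cMn^{1/2+\xi}.
\]

3) Combine Proposition~\ref{prop:volume} with \eqref{eq:stratum}.

4) Apply 3) with $\gamma=(\epsilon-\delta)/2$. Once $\delta'_n<\gamma$, we have $-\gamma>-\epsilon+\delta+\delta'_n$. So $B_\epsilon^{(n)}=A_n$ for large $n$, and Lemma~\ref{lem:labels} gives the limit.
\end{IEEEproof}

\section{Final remarks}\label{sec:final}

With $c=1$, our sets and measures are those of \cite[Thm.~1]{V}. Finite entropy and $\xi<1/2$ are standing requirements there too, through its Proposition~1 and the convention $\eta_n\to0$. The volume estimates are read, like the first assertion of that theorem, for large $n$. Part 4) replaces the upper limits of \cite{V} by limits, and the lower bound in part 3) answers the first question in \cite[Sec.~VI]{V}.

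One assertion needs a correction. The interval of dimensions is printed in \cite[Thm.~1]{V} as $nD\pm n^{1/2+\xi}$, whereas the introduction of \cite{V} has $nD\pm O(n^{1/2+\xi})$. Part 2) with $c=1$ proves the latter form. The following example shows that the former can fail.

\begin{example}
In $\Rr^2$, let $E_1=\{0\}$ and $E_2=(0,1)^2$, with $\rho_i=\mu_i$ and $q_1=q_2=1/2$. Take $c=1$. Here $f=1/2$, so $T_\delta(\V y)=\Sigma_{\V y}$. Also $D=1$ and $m(\V y)=2N_2(\V y)$. For large $n$ there is a $\V y\in A_n$ with $N_2(\V y)-n/2>\frac12n^{1/2+\xi}$, that is, with $m(\V y)>nD+n^{1/2+\xi}$. The measure $\rho^{(n)}$ then has a nonzero $m(\V y)$-rectifiable part. This part is singular to every rectifiable measure of lower dimension, so $\rho^{(n)}$ is not a sum of rectifiable measures with dimensions in the printed interval.
\end{example}

Taking $c=1/\max(1,M)$ in Theorem~\ref{thm:main} gives exactly the printed interval, together with all the other conclusions, for a slightly smaller set of typical labels.

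The example also shows that the condition $\delta<\epsilon$ in part 4) cannot be relaxed. Every stratum in it has volume one and $H(X|Y)=0$, so $B_\epsilon^{(n)}$ is empty when $\delta\ge\epsilon$.

\begin{thebibliography}{99}

\bibitem{V}
J.~P. Vigneaux, ``Typicality for stratified measures,'' arXiv:2212.10809, Dec. 2022.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}. Academic Press, 1981.

\bibitem{Jeon}
J.~Jeon, ``A generalized typicality for abstract alphabets,'' arXiv:1401.6728, 2014.

\bibitem{CT}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

\bibitem{XWZ}
D.~Xu, N.~Wang, and H.~Zhang, ``Fundamental limits of joint target detection and parameter estimation: Characterizing mixed-state sensing limits via posterior entropy volume,'' arXiv:2609.09667, 2026.

\bibitem{Fed}
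H.~Federer, \emph{Geometric Measure Theory}. Springer, 1969.

\bibitem{KPRH}
G.~Koliander, G.~Pichler, E.~Riegler, and F.~Hlawatsch, ``Entropy and source coding for integer-dimensional singular random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~11, pp.~6124--6154, 2016.

\bibitem{V2}
J.~P. Vigneaux, ``On the entropy of rectifiable and stratified measures,'' arXiv:2306.00305, 2023.

\bibitem{AFP}
L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Clarendon Press, 2000.

\end{thebibliography}

\end{document}
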